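\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Accelerated worst-case generation in Wasserstein space\\
under the Polyak--{\L}ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Worst-case generation seeks a decision model together with a transport map that pushes a reference density to the least favorable distribution. Cheng, Xie, Zhu and Zhu proved that gradient descent ascent finds an $\eps$-stationary point of this minimax problem in $O(\kappa^2\eps^{-2})$ iterations, under a pointwise Polyak--{\L}ojasiewicz (PL) condition with condition number $\kappa$. For general nonconvex-PL problems the optimal complexity is $\Theta(\kappa\eps^{-2})$. We show that the Wasserstein problem is easier. With no additional assumption, a single-loop momentum scheme needs $O(\sqrt\kappa\,\eps^{-2}+\kappa\log 2\kappa)$ iterations once $\eps$ is below a threshold determined by the reference distribution, the penalty and $\kappa$. There is no threshold for a reference with full support, and the leading term never exceeds $O(\kappa\eps^{-2})$. The result also holds on finite samples. We prove that the factor $\sqrt\kappa$ is optimal, and that on finite samples the threshold cannot be removed.
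\end{abstract}

\section{Introduction}

To stress-test a decision model, one needs samples from distributions that are close to the data but on which the model performs badly. Wasserstein distributionally robust optimization (DRO) provides such distributions by letting an adversary move the data at a quadratic cost. When the data distribution has a density, the adversary can be represented by a transport map \cite{xu2024}, and this map generates worst-case samples. This paper determines how fast the model and the map can be computed.

\paragraph{The minimax problem}
Let $P$ be a distribution on $\R^d$ with a density and a finite second moment. Let $\ell(\theta,v)$ be the loss of the model $\theta\in\R^p$ at $v\in\R^d$, and let $\gamma>0$. The problem, as formulated in \cite{cheng2025}, is
\begin{equation}\label{eq:problem}
\min_{\theta\in\R^p}\max_{T\in L^2(P)} L(\theta,T)=\E_{x\sim P}\,h(\theta,T(x);x),
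\qquad h(\theta,v;x):=\ell(\theta,v)-\frac1{2\gamma}\|v-x\|^2 .
\end{equation}
We write $\phi(\theta):=\max_T L(\theta,T)$. The initial gap of a pair $(\theta_0,T_0)$ is
\begin{equation}\label{eq:Delta}
\Delta:=\big(\phi(\theta_0)-\inf\phi\big)+\big(\phi(\theta_0)-L(\theta_0,T_0)\big).
\end{equation}

\paragraph{The GDA approach and the PL barrier}
Suppose that $\ell$ is $l_0$-smooth and that, for almost every $x$, the maximization of $h(\theta,\cdot\,;x)$ is $\mu$-PL with a unique solution. Put $l:=l_0+1/\gamma$ and $\kappa:=l/\mu$. The main theorem of Cheng, Xie, Zhu and Zhu \cite[Theorem 2.4]{cheng2025} states that gradient descent ascent (GDA) finds a pair with
\begin{equation}\label{eq:goal}
\|\partial\phi(\theta)\|\le\eps,\qquad
\|\partial_\theta L(\theta,T)\|\le\sqrt2\,\eps,\qquad
\|\partial_TL(\theta,T)\|_{L^2}\le\eps/\kappa
\end{equation}
in $O(\kappa^2l\Delta/\eps^2)$ iterations. For nonconvex-PL (NC-PL) problems in vector spaces, Smoothed GDA lowers the factor $\kappa^2$ to $\kappa$ \cite{yang2022}. Pan and Li \cite{pan2026} recently proved that no deterministic first-order method does better. Hence an argument that treats \eqref{eq:problem} as a general NC-PL problem must stop at $\kappa$.

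\paragraph{Goal and contribution}
Our goal is to pass this barrier under the assumptions of \cite{cheng2025}. We use two features of \eqref{eq:problem}. Changing $x$ only adds an affine function of $v$ to $h$, and $x$ ranges over a set of positive volume. The PL assumption therefore constrains many linear perturbations of one function. We show that it forces an approximate strong concavity inequality where the gradient is small, on a scale that does not depend on the loss. This gives the following results.

\vspace{5pt}
a) A single-loop scheme achieves \eqref{eq:goal} in
\begin{equation}\label{eq:rate}
O\Big(\min\big\{\kappa,\ \sqrt\kappa+\kappa^2\omega(\eps)\big\}\frac{l\Delta}{\eps^2}+\kappa\log2\kappa\Big)
\end{equation}
iterations (Theorem \ref{thm:main}). Here $\omega$ is an explicit function determined by $P$, $\gamma$ and $\kappa$. It tends to zero with $\eps$ for every density, and it vanishes if $P$ has full support. The bound also holds when the scheme is run on finitely many samples, with $\omega$ computed from the samples.

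\vspace{5pt}
b) The square-root rate survives the two relaxations proposed in the discussion of \cite{cheng2025}. The maximizer need not be assumed unique, and the PL condition can be replaced by an error bound in $L^2(P)$ (Corollary \ref{cor:weak}).

\vspace{5pt}
c) Both ends of \eqref{eq:rate} are optimal for deterministic methods in high dimension (Theorem \ref{thm:lower}). The factor $\sqrt\kappa$ is necessary for every $P$. On finite samples, the factor $\kappa$ is necessary when the support of $P$ is small compared with $\gamma\eps\kappa^{-3/2}$.

\begin{center}
\begin{tabular}{lll}
\toprule
Result & Problem class & Factor of $l\Delta/\eps^2$\\
\midrule
GDA \cite{cheng2025} & \eqref{eq:problem} with pointwise PL & $O(\kappa^2)$\\
Smoothed GDA \cite{yang2022}, lower bound \cite{pan2026} & general NC-PL & $\Theta(\kappa)$\\
This work, small $\eps$ or full support & \eqref{eq:problem} with pointwise PL & $\Theta(\sqrt\kappa)$\\
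\bottomrule
\end{tabular}
\end{center}

\subsection{Related works}

\paragraph{Minimax optimization}
The $\kappa^2$ analysis of two-scale GDA is due to \cite{lin2020a}. A slowly moving proximal anchor, and the type of Lyapunov function that we use with it, come from Smoothed GDA \cite{zhang2020,yang2022}. For strongly concave inner problems, the factor $\sqrt\kappa$ is attained up to logarithms in \cite{lin2020b,zhang2021} and is necessary \cite{zhang2021,li2021}. The closest algorithm to ours is that of Zhang, Xu and So \cite{zhang2026}. It attains $\sqrt\kappa$ in a single loop, using dual momentum, a moving anchor and a warm-up with fixed anchor. These square-root upper bounds require global strong concavity. Under our assumptions $L(\theta,\cdot)$ need not be concave, and a point close to the maximizer in $L^2$ can still place some particles in a nonconcave region.

\paragraph{Acceleration under the PL condition}
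The PL condition alone does not allow acceleration, even in minimization \cite{yue2023}. With more smoothness, momentum accelerates locally \cite{kassing2024,feng2026}, in a neighborhood that depends on the function. We assume only a Lipschitz gradient, and our threshold is uniform over the class of losses. Testing a convexity inequality along Nesterov's iteration \cite{nesterov1983} is an idea of \cite{carmon2017,jin2018}. In particular, \cite{jin2018} resets the momentum after a failed test so that an energy stays monotone. We apply this device separately to each particle.

\paragraph{Robust optimization and tilt stability}
Penalized Wasserstein DRO with a strongly concave inner problem was analyzed in \cite{sinha2018}. The transport-map formulation was developed in \cite{xu2024,cheng2025}. The connection between quadratic growth and stability under linear perturbations is classical in variational analysis; see \cite{drus2013}. Lemma \ref{lem:concave} is in that spirit, but the admissible perturbations may form a set with empty interior.

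\section{Min-max problem with momentum in $T$}\label{sec:upper}

We describe the scheme, derive the concavity implied by the PL condition, and state the convergence rate. Proofs are deferred to Appendix \ref{app:proofs}.

Let $S$ be the support of $P$. To treat the population and finite samples together, we fix a probability measure $\nu$ on $S$ with a finite second moment. From now on $L$, $\phi$ and $\Delta$ are defined with $\nu$ in place of $P$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Problem \eqref{eq:problem} is the case $\nu=P$. The gradients are
\[
\partial_\theta L(\theta,T)=\E_{x\sim\nu}\,\partial_\theta\ell(\theta,T(x)),\qquad
\partial_TL(\theta,T)(x)=\nabla_vh(\theta,T(x);x).
\]
All constants hidden in $O(\cdot)$ and $\asymp$ are absolute.

\subsection{The update}

The scheme maintains an anchor $z_k\in\R^p$ and a velocity field $W_k\in L^2(\nu)$. Given an integer $N\ge1$ and step lengths $s_k\ge0$, one iteration is
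\begin{equation}\label{eq:update}
\begin{cases}
Y_k= T_k+(1-\frac1N)W_k,\\[2pt]
\theta_{k+1}= z_k-\frac1{8l}\partial_\theta L(\theta_k,Y_k),\\[2pt]
T_{k+1}= Y_k+\frac1{4l}G_k,\quad\text{where } G_k:=\partial_TL(\theta_{k+1},Y_k),\\[2pt]
W_{k+1}(x)= T_{k+1}(x)-T_k(x)\ \text{ if $x$ passes \eqref{eq:test}, and $0$ otherwise},\\[2pt]
z_{k+1}= z_k+s_k(\theta_{k+1}-z_k)/\|\theta_{k+1}-z_k\|.
\end{cases}
\end{equation}
If $\theta_{k+1}=z_k$, any unit vector may serve as the direction in the last line. The test is
\begin{equation}\label{eq:test}
h(\theta_{k+1},T_k(x);x)\le h(\theta_{k+1},Y_k(x);x)+G_k(x)\cdot(T_k(x)-Y_k(x))+\frac{\|G_k(x)\|^2}{32l}.
\end{equation}
A particle that detects nonconcavity thus loses its momentum, while the others keep theirs. Algorithm \ref{alg} chooses $s_k$ from the observable quantities
\[
b_k:=\|\theta_{k+1}-z_k\|,\qquad
\calE_k:=\|\theta_{k+1}-\theta_k\|^2+\frac{\|G_k\|_\nu^2}{l^2}+\frac{\|W_k\|_\nu^2}{N}.
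\]
It is one run of \eqref{eq:update}, in which the anchor starts moving once and stops once. We have not optimized the numerical constants.

\begin{algorithm}[h]
\caption{Anchored GDA with particlewise momentum}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} initial pair $(\theta_0,T_0)$, accuracy $\eps$, constants $l,\kappa$, integer $N$
\Statex \textbf{Parameters:} $c=10^{-12}$, $\rho=c\eps/l$, $K_0=\lceil1000\kappa\log2\kappa\rceil$, and blocks $I_j=\{K_0+jN,\dots,K_0+(j+1)N-1\}$
\State Set $z_0=\theta_0$ and $W_0=0$. Run \eqref{eq:update} with $s_k=0$ from $k=0$ to the end of $I_0$.
\State Continue with $s_k=\rho/N$ on $I_1,I_2,\dots$, and record $\sigma_j=\sum_{k\in I_j}(\calE_k+\rho b_k/N)$. End this stage after the first block $J\ge3$ with $\sigma_{J-2}+\sigma_{J-1}+\sigma_J\le\rho\eps/(100l)$.
\State Continue with $s_k=0$ for $K_0+1$ iterations. If $K$ is the last index, return $(\theta_{K+1},Y_K)$.
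\end{algorithmic}
\end{algorithm}

\subsection{Assumptions and approximate concavity in $T$}

The following are Assumptions 1 and 2 of \cite{cheng2025}.

\begin{assumption}[$l_0$-smoothness of $\ell$]\label{as:smooth}
The gradient of $\ell$ exists and is $l_0$-Lipschitz on $\R^p\times\R^d$.
\end{assumption}

\begin{assumption}[$\mu$-PL in $T$]\label{as:PL}
For each $\theta$ and $P$-a.e.\ $x$, the function $h(\theta,\cdot\,;x)$ has a unique maximizer $v^*(\theta;x)$, with value $h^*(\theta;x)$, and
\begin{equation}\label{eq:PL}
h^*(\theta;x)-h(\theta,v;x)\le\frac1{2\mu}\|\nabla_vh(\theta,v;x)\|^2,\qquad\forall v\in\R^d.
\end{equation}
\end{assumption}

Let $\bar\mu\ge\mu$ be any constant such that, for each $\theta$ and $P$-a.e.\ $x$, we have the error bound
\begin{equation}\label{eq:EB}
\|\nabla_vh(\theta,v;x)\|\ge\bar\mu\|v-v^*(\theta;x)\|,\qquad\forall v\in\R^d.
\end{equation}
This is no further assumption, because $\bar\mu=\mu$ is always valid (Lemma \ref{lem:aux}). Put $\bar\kappa:=l/\bar\mu$. Since $h$ is $l$-smooth in $v$, we have $1\le\bar\kappa\le\kappa$. Only Corollary \ref{cor:weak} uses $\bar\kappa\ne\kappa$.

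We first remove the exceptional sets. For $\nu=P$, part ii) below is essentially \cite[Lemma 2.2]{cheng2025}.

\begin{lemma}\label{lem:support}
Under Assumptions \ref{as:smooth} and \ref{as:PL}, the following hold for every $\theta$.

i) For every $x\in S$, the maximizer $v^*(\theta;x)$ exists and is unique, \eqref{eq:PL} and \eqref{eq:EB} hold, and
\begin{equation}\label{eq:QG}
h^*(\theta;x)-h(\theta,v;x)\ge\frac{\bar\mu}2\|v-v^*(\theta;x)\|^2,\qquad\forall v\in\R^d.
\end{equation}

ii) The map $T^*(\theta):=v^*(\theta;\cdot)$ is in $L^2(\nu)$. The function $\phi$ is $l(1+\kappa)$-smooth, $\partial\phi(\theta)=\partial_\theta L(\theta,T^*(\theta))$, and $\|\partial\phi(\theta)-\partial_\theta L(\theta,T)\|\le\kappa\|\partial_TL(\theta,T)\|_\nu$ for all $T\in L^2(\nu)$.
\end{lemma}

A point $v$ with gradient $g=\nabla_vh(\theta,v;x)$ is a critical point of $h(\theta,\cdot\,;x-\gamma g)$. If $x-\gamma g\in S$, then $v$ is the maximizer for that particle, and \eqref{eq:QG} becomes a strong concavity inequality at $v$. It suffices for our purpose that $x-\gamma g$ be close to $S$.

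\begin{definition}\label{def:thick}
For $r>0$ and $\eps>0$, define
\begin{gather*}
S_r:=\Big\{x\in S:\ \dist(x+a,S)\le\frac{\|a\|}{12\sqrt\kappa}\ \text{ whenever }\|a\|\le r\Big\},\\
\omega(\eps):=\inf_{r>0}\Big\{\nu(S\setminus S_r)+\frac{\gamma^2\eps^2}{r^2}\Big\}.
\end{gather*}
\end{definition}

The set $S_r$ is closed, and it contains the center of every ball of radius $r$ in $S$.

\begin{lemma}\label{lem:concave}
Under Assumptions \ref{as:smooth} and \ref{as:PL}, let $x\in S_r$ and $g=\nabla_vh(\theta,v;x)$. If $\gamma\|g\|\le r$, then
\[
h(\theta,w;x)\le h(\theta,v;x)+g\cdot(w-v)-\frac{\bar\mu}4\|w-v\|^2+\frac{\|g\|^2}{32l},\qquad\forall w\in\R^d.
\]
\end{lemma}

The density of $P$ enters through the next lemma. It holds even if $S$ has no interior point.

\begin{lemma}\label{lem:density}
If $\nu=P$, then $\omega(\eps)\to0$ as $\eps\to0$. The same holds almost surely if $\nu$ is the empirical measure of finitely many samples from $P$.
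\end{lemma}

\begin{example}[Full support]\label{ex:full}
If $S=\R^d$, as for a Gaussian mixture, then $S_r=S$ for all $r$, so $\omega\equiv0$. In this case the observation before Definition \ref{def:thick} shows that Assumption \ref{as:PL} is equivalent to $\mu$-strong concavity in $v$.
\end{example}

\begin{example}[Bounded support]\label{ex:cube}
Let $\nu=P$ be uniform on $[-R,R]^d$ or on a ball of radius $R$. Then $P(S\setminus S_r)\le dr/R$, which gives $\omega(\eps)\le2(d\gamma\eps/R)^{2/3}$.

Here concavity can fail. Take $d=R=\gamma=1$ and $\ell(\theta,v)=v^2/2-\int_0^vq$, where $q$ is Lipschitz, $q(v)=v$ on $[-2,2]$, and $1\le q(v)/v\le2$ elsewhere. Then $\nabla_vh=x-q(v)$, and $(q(v)-x)/(v-x)\in[1,3]$ for $x\in S$ and $v\ne x$. Assumption \ref{as:PL} holds with $\mu=1/3$, although $q$ need not be monotone.
\end{example}

\subsection{Convergence rate}

Replacing $(\ell,\gamma,\eps)$ by $(\ell/l,\gamma l,\eps/l)$ preserves the iterates, $\kappa$, $\bar\kappa$, $\omega(\eps)$ and $l\Delta/\eps^2$. We therefore state the two intermediate estimates for $l=1$. Define
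\[
F(\theta,T;z):=L(\theta,T)+4\|\theta-z\|^2,\qquad
\Phi(z):=\min_\theta\big\{\phi(\theta)+4\|\theta-z\|^2\big\}.
\]
The function $F$ is $7$-strongly convex in $\theta$, and so is its maximum over $T$. Hence the minimizer $\hat\theta(z)$ in the definition of $\Phi$ is unique and $\frac87$-Lipschitz in $z$. Put
\begin{gather*}
u_k:=\partial_\theta F(\theta_k,T_k;z_k),\qquad e_k:=\|\theta_{k+1}-\hat\theta(z_k)\|,\\
H_k:=\Phi(z_k)-F(\theta_k,T_k;z_k)+\tfrac15\|u_k\|^2+2\|W_k\|_\nu^2,\qquad V_k:=\Phi(z_k)+H_k.
\end{gather*}
The first estimate uses no concavity.

\begin{lemma}[Descent]\label{lem:descent}
Under Assumptions \ref{as:smooth} and \ref{as:PL}, let $l=1$ and $N\le2\kappa$. Every run of \eqref{eq:update} satisfies

i) $V_{k+1}\le V_k-\frac1{40}\calE_k-8s_kb_k+16s_ke_k+56s_k^2$;

ii) $H_k\ge0$ and $H_{k+1}\le8\kappa\calE_k+52s_k^2$.
\end{lemma}

The second estimate controls the tracking error $e_k$. It requires
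\begin{equation}\label{eq:N}
\min\Big\{\kappa,\ \max\big(\sqrt{\bar\kappa},\,2\bar\kappa^2\omega(\eps)\big)\Big\}\le N\le2\kappa .
\end{equation}

\begin{lemma}[Tracking]\label{lem:track}
Under Assumptions \ref{as:smooth} and \ref{as:PL}, let $l=1$ and let $N$ satisfy \eqref{eq:N}. Consider any run of \eqref{eq:update} with $s_k\le\rho/N$.

i) For all $k$, $e_k^2\le\kappa\calE_k$.

ii) Let $j\ge1$, and let $\tilde\calE_j$ be the sum of $\calE_k$ over $I_{j-1}\cup I_j\cup I_{j+1}$. Then
\[
\frac1N\sum_{k\in I_j}e_k\le10\big(\tilde\calE_j^{1/2}+\rho\big)+\tilde\calE_j/\eps .
\]
\end{lemma}

Part ii) is the main step. Particles to which Lemma \ref{lem:concave} applies throughout the three blocks never lose momentum, so they respond in $\sqrt{\bar\kappa}$ iterations. The other particles may be slow and may carry most of the $L^2$ error. However, they act on $\theta$ only through an average, so their effect is bounded by an $L^1$ norm, which gains the square root of their mass.

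\begin{theorem}[Accelerated $T$ fast NC-PL]\label{thm:main}
Under Assumptions \ref{as:smooth} and \ref{as:PL}, let $\phi$ be bounded below, let $\eps>0$, and let the integer $N$ satisfy \eqref{eq:N}. Then Algorithm \ref{alg} stops after
\[
O\Big(N\,\frac{l\Delta}{\eps^2}+\kappa\log2\kappa\Big)
\]
iterations, and its output $(\theta,T)$ satisfies
\begin{equation}\label{eq:cert}
\|\partial_\theta L(\theta,T)\|+\kappa\|\partial_TL(\theta,T)\|_\nu\le\eps.
\end{equation}
In particular, i) $\|\partial\phi(\theta)\|\le\eps$, and ii) $\|\partial_\theta L(\theta,T)\|\le\eps$ and $\|\partial_TL(\theta,T)\|_\nu\le\eps/\kappa$.
\end{theorem}

The smallest admissible $N$ gives \eqref{eq:rate}. By Lemma \ref{lem:density}, there is $\eps_0>0$ with $\omega(\eps_0)\le\frac12\kappa^{-3/2}$. As $\omega$ is nondecreasing, we obtain the following.

\begin{corollary}\label{cor:main}
Let $\nu=P$. There is $\eps_0>0$, depending only on $P$, $\gamma$ and $\kappa$, with the following property. For every $p$, every loss satisfying the assumptions of Theorem \ref{thm:main} and every $\eps\le\eps_0$, Algorithm \ref{alg} with $N=\lceil\sqrt\kappa\,\rceil$ achieves \eqref{eq:goal} in $O(\sqrt\kappa\,l\Delta/\eps^2+\kappa\log2\kappa)$ iterations.
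\end{corollary}

One can take $\eps_0=\infty$ in Example \ref{ex:full} and $\eps_0=R/(8d\gamma\kappa^{9/4})$ in Example \ref{ex:cube}.

\begin{corollary}[Weaker assumptions]\label{cor:weak}
Let $\nu=P$, and let Assumption \ref{as:smooth} hold.

i) Theorem \ref{thm:main} remains true if the maximizer in Assumption \ref{as:PL} is only assumed to exist.

ii) In place of Assumption \ref{as:PL}, suppose that each $L(\theta,\cdot)$ has a maximizer $T^*(\theta)$ with
\[
\|\partial_TL(\theta,T)\|_\nu\ge\bar\mu\|T-T^*(\theta)\|_\nu,\qquad\forall T\in L^2(P).
\]
Then Theorem \ref{thm:main} holds with $\bar\kappa=l/\bar\mu$ and $\kappa=\bar\kappa^2$. Below a threshold depending only on $P$, $\gamma$ and $\bar\kappa$, the complexity is $O(\sqrt{\bar\kappa}\,l\Delta/\eps^2+\bar\kappa^2\log2\bar\kappa)$.
\end{corollary}

\section{Lower bounds}\label{sec:lower}

We now show that neither the factor $\sqrt\kappa$ nor the dependence on the support can be removed. Proofs are again in Appendix \ref{app:proofs}.

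\subsection{The query model}

A \emph{method of width $n$} is a deterministic procedure that knows $P$, $\nu$, the initial pair and all constants. In each round it obtains $\ell$ and $\nabla\ell$ at $n$ points of its choice in $\R^p\times\R^d$. At the end it returns a model $\theta$. On $n$ samples, an iteration of GDA takes one round and an iteration of \eqref{eq:update} takes three.

A \emph{population query} at $(\theta,T)$ returns $\partial_\theta L(\theta,T)$, $\partial_TL(\theta,T)$ and the function $\ell(\theta,T(\cdot))$. Such queries suffice to run either scheme with $\nu=P$.

\subsection{Optimality in the two regimes}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ such that the following holds. Let $l_0\ge2/\gamma$, $\kappa\ge C_0$, $l\Delta/\eps^2\ge C_0$ and $p,d\ge C_0n\kappa l\Delta/\eps^2$. Fix any $P$ and $\nu$ as in Section \ref{sec:upper}. Consider a method of width $n$ that uses $K$ rounds, where either

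i) $K\le c_0\sqrt\kappa\,l\Delta/\eps^2$, or

ii) $K\le c_0\kappa\,l\Delta/\eps^2$, and $S$ lies in a ball of radius $c_0\gamma\eps\kappa^{-3/2}$.

\noindent Then there are a loss satisfying Assumptions \ref{as:smooth} and \ref{as:PL} and an initial pair with gap at most $\Delta$ for which the output has $\|\partial\phi(\theta)\|>\eps$. Case i) also holds if the rounds are population queries.
\end{theorem}

Case i) transfers the known strongly concave lower bound \cite{zhang2021,li2021} to our setting, using the hard function of \cite{carmon2021}. Case ii) follows the architecture of Pan and Li \cite{pan2026}, who insert rescaled dual chains into a primal chain. Their instance cannot be used directly: its maximizers are not unique, and arbitrarily small linear perturbations make it unbounded above. We switch the dual coordinates on one after another, which makes the PL condition stable under such perturbations.

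\begin{remark}[Small and large $\eps$]
Let $P$ be uniform on a ball of radius $R$, and let $\nu$ consist of $n$ samples. Hold the ratio $l\Delta/\eps^2\ge\sqrt\kappa\log2\kappa$ fixed, with parameters as in Theorem \ref{thm:lower}. The optimal number of rounds is then $\Theta(\kappa l\Delta/\eps^2)$ when $\gamma\eps/R$ is large and $\Theta(\sqrt\kappa\,l\Delta/\eps^2)$ when it is small. Algorithm \ref{alg} attains both.
\end{remark}

\section{Algorithm in practice}

\subsection{Finite samples}

For samples $x_1,\dots,x_n$ from $P$, let $\nu$ be their empirical measure. The scheme stores a position and a velocity for each sample. An iteration costs two gradients and two values of $\ell$ per sample. Almost surely all samples lie in $S_r$ for some $r>0$, and then $\omega(\eps)\le(\gamma\eps/r)^2$. Theorem \ref{thm:main} gives the square-root rate on the empirical problem for $\eps\le r/(\sqrt2\gamma\kappa^{3/4})$. This holds even for $n=1$. The acceleration thus comes from the constraint on the loss, and does not rely on querying a continuum of particles.

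\subsection{Choice of $N$}

The algorithm does not use $\Delta$, and knowledge of $\omega$ can be avoided as well. Run two copies side by side, with $N=\lceil\sqrt\kappa\,\rceil$ and $N=\lceil\kappa\rceil$, and return the first output that passes the computable test \eqref{eq:cert}. The second copy always succeeds, and the first succeeds when $\eps\le\eps_0$. For every $\eps>0$ the cost is therefore
\[
O\big(\sqrt\kappa\,l\Delta/\eps^2+\kappa\,l\Delta/\eps_0^2+\kappa\log2\kappa\big).
\]

\section{Discussion}

Imposed at almost every point of a density, the PL condition is stronger than it is for a single function. This is why Corollary \ref{cor:main} is consistent with the lower bound of \cite{pan2026}. Example \ref{ex:full} also shows a limit of the assumption: it covers nonconcave inner problems only if the support is a proper subset of $\R^d$.

Several questions remain. Our bounds match for small and for large $\eps$, but we do not claim that the term $\kappa^2\omega(\eps)$ is sharp in between, or that the additive term is necessary. The scheme uses loss values in \eqref{eq:test}, whereas GDA uses only gradients. We have not treated mini-batches, the sampling error, or the max-min problem with $\theta$ fast that is also studied in \cite{cheng2025}.

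\appendix

\section{Proofs}\label{app:proofs}

\subsection{Auxiliary lemmas}

Both lemmas are standard; see \cite{karimi2016} for the first and \cite{carmon2020} for the second. We prove the versions that we need.

\begin{lemma}\label{lem:aux}
Let $f:\R^d\to\R$ have a Lipschitz gradient and a unique maximizer $v^*$. Put $g:=f(v^*)-f$.

i) If $g\le\|\nabla f\|^2/(2\mu)$ everywhere, then $\|\nabla f(v)\|\ge\mu\|v-v^*\|$ for all $v$.

ii) If $\|\nabla f(v)\|\ge\bar\mu\|v-v^*\|$ for all $v$, then $g(v)\ge\frac{\bar\mu}2\|v-v^*\|^2$ for all $v$.
\end{lemma}

\begin{proof}
Follow the flow $\dot v=\nabla f(v)$ from a point $v_0\neq v^*$.

i) We have $\frac d{dt}\sqrt g\le-\sqrt{\mu/2}\,\|\dot v\|$. The trajectory thus has length at most $\sqrt{2g(v_0)/\mu}\le\|\nabla f(v_0)\|/\mu$. Its limit is a critical point, hence equals $v^*$.

ii) The quantity $f(v)+\frac{\bar\mu}2\|v-v^*\|^2$ is nondecreasing, since its derivative is at least $\|\nabla f\|(\|\nabla f\|-\bar\mu\|v-v^*\|)$. As $f$ is bounded above, $\nabla f\to0$ along a sequence of times. Along this sequence $v\to v^*$, so the quantity tends to $f(v^*)$.
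\end{proof}

Call a $C^1$ function $f$ on $\R^{p'}\times\R^{d'}$ a \emph{chain of length $K'$} if its coordinates are divided into groups $1,\dots,K'$ with the following property. For each $k$, at any point that vanishes on the groups $\ge k$, the gradient vanishes on the groups $>k$.

\begin{lemma}\label{lem:chain}
Let $f$ be a chain of length $K'$, let $p\ge p'+nK'$ and $d\ge d'+nK'$, and fix $\alpha\in\R$. For any method of width $n$ with $K<K'$ rounds, there are matrices $U,V$ with orthonormal columns such that, on the loss
\[
\ell(\theta,v)=\tfrac\alpha2\|v\|^2+f(U^\top\theta,V^\top v),
\]
the output $\theta$ has $U^\top\theta$ equal to zero on the groups $>K$.
\end{lemma}

\begin{proof}
Count the output as a query of round $K+1$. After the queries of round $k$ are announced, choose the columns for group $k$ to be orthonormal, orthogonal to the earlier columns, and orthogonal to all queries made so far. Choose the columns of the groups beyond $K+1$ in the same way. The dimensions leave room for this. A query of round $k$ is then mapped to a point that vanishes on the groups $\ge k$. Its answer involves only the columns of the groups $\le k$, so later choices do not change it.
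\end{proof}

\subsection{Proofs in Section \ref{sec:upper}}

We repeatedly use the following consequence of Assumption \ref{as:smooth}:
\begin{equation}\label{eq:L1}
\|\partial_\theta L(\theta,T)-\partial_\theta L(\theta',T')\|\le l\big(\|\theta-\theta'\|+\E_\nu\|T-T'\|\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:support}]
i) Fix $\theta$. Let $A$ be the set of $x\in S$ at which Assumption \ref{as:PL} and \eqref{eq:EB} hold. It has full $P$-measure, so it is dense in $S$. By Lemma \ref{lem:aux}, \eqref{eq:QG} holds on $A$. For $x,x'\in A$,
\[
\bar\mu\|v^*(\theta;x')-v^*(\theta;x)\|\le\|\nabla_vh(\theta,v^*(\theta;x');x)\|=\|x-x'\|/\gamma .
\]
Hence $v^*(\theta;\cdot)$ has a Lipschitz extension to $S$. With $h^*(\theta;x):=h(\theta,v^*(\theta;x);x)$, the inequalities \eqref{eq:PL}, \eqref{eq:EB} and \eqref{eq:QG} extend to $S$ by continuity. The last one shows that the extension is the unique maximizer.

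ii) The map $T^*(\theta)$ is Lipschitz, hence in $L^2(\nu)$, and it maximizes $L(\theta,\cdot)$. Applying \eqref{eq:EB} at $v=v^*(\theta';x)$ shows that $v^*$ is $\kappa$-Lipschitz in $\theta$. The difference $\phi(\theta')-\phi(\theta)$ lies between the values of $L(\theta',T)-L(\theta,T)$ at $T=T^*(\theta)$ and $T=T^*(\theta')$. By \eqref{eq:L1}, both equal $\partial_\theta L(\theta,T^*(\theta))\cdot(\theta'-\theta)$ up to a quadratic error. This identifies $\partial\phi$. The two remaining claims follow from \eqref{eq:L1} and \eqref{eq:EB}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:concave}]
We omit $\theta$. Let $x'$ be a point of $S$ nearest to $x-\gamma g$. Put
\[
g':=\nabla_vh(v;x')=g+(x'-x)/\gamma,\qquad \delta:=\|g'\|,\qquad t:=\|w-v\|.
\]
Since $x\in S_r$, we have $\delta\le\|g\|/(12\sqrt\kappa)$. Let $v'$ maximize $h(\cdot\,;x')$. By \eqref{eq:EB}, $\|v-v'\|\le\delta/\bar\mu$, so $\|w-v'\|^2\ge t^2-2t\delta/\bar\mu$. The functions $h(\cdot\,;x)$ and $h(\cdot\,;x')$ differ by an affine function. Using \eqref{eq:PL} at $v$ and \eqref{eq:QG} at $w$, we get
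\begin{align*}
h(w;x)-h(v;x)-g\cdot(w-v)&=h(w;x')-h(v;x')-g'\cdot(w-v)\\
&\le\frac{\delta^2}{2\mu}-\frac{\bar\mu}2\|w-v'\|^2+\delta t\\
&\le\frac{\delta^2}{2\mu}-\frac{\bar\mu}2t^2+2\delta t
\le-\frac{\bar\mu}4t^2+\frac{9\delta^2}{2\mu}.
\end{align*}
The last step uses $2\delta t\le\bar\mu t^2/4+4\delta^2/\bar\mu$ and $\bar\mu\ge\mu$. Finally, $9\delta^2/(2\mu)\le\|g\|^2/(32l)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:density}]
Put $\zeta=1/(12\sqrt\kappa)$. If $x\in S$ lies in no $S_r$, there are arbitrarily small $a\ne0$ such that the ball $B(x+a,\zeta\|a\|)$ misses $S$. This ball fills a fraction $(\zeta/2)^d$ of $B(x,2\|a\|)$, so $x$ is not a density point of $S$. By the Lebesgue density theorem, such points form a Lebesgue null set, hence a $P$-null set. In both cases of the lemma, $\nu$ is therefore carried by $\bigcup_{r>0}S_r$. These sets increase as $r\downarrow0$, so $\nu(S\setminus S_r)\to0$. Now take $r=\sqrt{\eps}$ in the definition of $\omega$.
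\end{proof}

In the next three proofs $l=1$ and $\delta_k:=\|\theta_{k+1}-\theta_k\|$. The update of $\theta$ reads $\partial_\theta L(\theta_k,Y_k)+8(\theta_{k+1}-z_k)=0$. With \eqref{eq:L1}, this gives for all $Z\in L^2(\nu)$ and $z\in\R^p$
\begin{equation}\label{eq:res}
\|\partial_\theta F(\theta_{k+1},Z;z)\|\le\delta_k+\E_\nu\|Z-Y_k\|+8\|z-z_k\|.
\end{equation}
Strong convexity gives, for all $\theta,\theta'$,
\begin{equation}\label{eq:sc}
F(\theta',Z;z)\ge F(\theta,Z;z)-\tfrac1{14}\|\partial_\theta F(\theta,Z;z)\|^2.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:descent}]
We treat the three variables in turn.

\vspace{2pt}
$\bullet$ The $T$ step:
Fix $x$ and omit it from the notation. Write $h=h(\theta_{k+1},\cdot\,;x)$, $g=G_k$ and $w=Y_k-T_k$. Smoothness gives
\begin{equation}\label{eq:ascent}
h(T_{k+1})\ge h(Y_k)+\tfrac7{32}\|g\|^2 .
\end{equation}
If $x$ passes the test, then $h(Y_k)-h(T_k)\ge g\cdot w-\frac1{32}\|g\|^2$ and $2\|W_{k+1}\|^2=2\|w\|^2+g\cdot w+\frac18\|g\|^2$. Therefore
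\[
h(T_{k+1})-h(T_k)-2\|W_{k+1}\|^2+2\|w\|^2\ge\tfrac1{16}\|g\|^2.
\]
If $x$ fails, then $W_{k+1}=0$, and smoothness gives $h(Y_k)-h(T_k)\ge g\cdot w-\frac12\|w\|^2$. The same left side is then at least
\[
\tfrac7{32}\|g\|^2+g\cdot w+\tfrac32\|w\|^2\ge\big(\tfrac7{32}-\tfrac16\big)\|g\|^2\ge\tfrac1{20}\|g\|^2 .
\]
We use $\|w\|^2\le(1-\frac1N)\|W_k\|^2$ and integrate to obtain
\begin{equation}\label{eq:Tstep}
L(\theta_{k+1},T_{k+1})-2\|W_{k+1}\|_\nu^2\ge L(\theta_{k+1},T_k)-2\|W_k\|_\nu^2+\tfrac1{20}\|G_k\|_\nu^2+\tfrac2N\|W_k\|_\nu^2 .
\end{equation}

\vspace{2pt}
$\bullet$ The $\theta$ step:
By strong convexity,
\begin{equation}\label{eq:thstep}
F(\theta_{k+1},T_k;z_k)-F(\theta_k,T_k;z_k)\ge-\|u_k\|\delta_k+\tfrac72\delta_k^2\ge-\tfrac15\|u_k\|^2+\tfrac94\delta_k^2 .
\end{equation}
By \eqref{eq:res}, $\|u_{k+1}\|\le\delta_k+\frac14\|G_k\|_\nu+8s_k$. The Cauchy--Schwarz inequality with weights $\frac14,\frac12,\frac14$ gives
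\begin{equation}\label{eq:u}
\tfrac15\|u_{k+1}\|^2\le\tfrac45\delta_k^2+\tfrac1{40}\|G_k\|_\nu^2+52s_k^2 .
\end{equation}

\vspace{2pt}
$\bullet$ The anchor step:
Inserting $\hat\theta(z_k)$ into the minimum that defines $\Phi(z_{k+1})$ gives
\[
\Phi(z_{k+1})-\Phi(z_k)\le8(z_k-\hat\theta(z_k))\cdot(z_{k+1}-z_k)+4s_k^2\le8s_k(e_k-b_k)+4s_k^2 .
\]
The same move changes $F(\theta_{k+1},T_{k+1};\cdot)$ by exactly $-8s_kb_k+4s_k^2$. It thus increases $2\Phi-F$ by at most $-8s_kb_k+16s_ke_k+4s_k^2$. Combining this with \eqref{eq:Tstep}, \eqref{eq:thstep} and \eqref{eq:u} proves i).

\vspace{2pt}
$\bullet$ Bounds on $H_k$:
By \eqref{eq:sc},
\[
\Phi(z_k)\ge F(\hat\theta(z_k),T_k;z_k)\ge F(\theta_k,T_k;z_k)-\tfrac1{14}\|u_k\|^2,
\]
so $H_k\ge0$. By the definition of $\Phi$, then \eqref{eq:ascent} and \eqref{eq:PL},
\[
\Phi(z_{k+1})-F(\theta_{k+1},T_{k+1};z_{k+1})\le\phi(\theta_{k+1})-L(\theta_{k+1},T_{k+1})\le\tfrac\kappa2\|G_k\|_\nu^2.
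\]
Add \eqref{eq:u} and the bound $2\|W_{k+1}\|_\nu^2\le4\|W_k\|_\nu^2+\frac14\|G_k\|_\nu^2$. Since $4\le8\kappa/N$, this proves ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:track}]
For an anchor $z$, put $\hat\theta=\hat\theta(z)$ and $\hat T=T^*(\hat\theta)$. Lemma \ref{lem:support} gives $\partial_\theta F(\hat\theta,\hat T;z)=0$. Hence, for every $Z\in L^2(\nu)$,
\[
\tfrac72\|\theta_{k+1}-\hat\theta\|^2\le F(\theta_{k+1},\hat T;z)-F(\hat\theta,\hat T;z)\le F(\theta_{k+1},\hat T;z)-F(\hat\theta,Z;z).
\]
By \eqref{eq:sc} and \eqref{eq:res}, it follows that
\begin{equation}\label{eq:compare}
\tfrac72\|\theta_{k+1}-\hat\theta\|^2\le L(\theta_{k+1},\hat T)-L(\theta_{k+1},Z)
+\tfrac1{14}\big(\delta_k+\E_\nu\|Z-Y_k\|+8\|z-z_k\|\big)^2 .
\end{equation}
For $z=z_k$ and $Z=Y_k$, the right side is at most $\frac\kappa2\|G_k\|_\nu^2+\frac1{14}\delta_k^2$. This proves i). If $N\ge\kappa$, then ii) follows from i) by the Cauchy--Schwarz inequality.

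Now let $N<\kappa$. By \eqref{eq:N}, we have $N^2\ge\bar\kappa$ and $N>\bar\kappa^2\omega(\eps)$. Choose $r$ with
\[
\nu(S\setminus S_r)+\gamma^2\eps^2/r^2\le N/\bar\kappa^2.
\]
Write $\tilde I=I_{j-1}\cup I_j\cup I_{j+1}$ and $\calE=\tilde\calE_j$. Let $z$ be the anchor at the first index of $I_j$, so that $\|z_k-z\|\le2\rho$ on $\tilde I$.

\vspace{2pt}
$\bullet$ Bad particles:
Define the good set
\[
\calG:=\{x\in S_r:\ \gamma\|G_k(x)\|\le r\text{ for all }k\in\tilde I\}.
\]
By Markov's inequality,
\[
\nu(\calG^c)\le\nu(S\setminus S_r)+\frac{\gamma^2\calE}{r^2}\le\frac N{\bar\kappa^2}\Big(1+\frac{\calE}{\eps^2}\Big).
\]
In \eqref{eq:compare}, take $Z=Y_k$ on $\calG$ and $Z=T^*(\theta_{k+1})$ on $\calG^c$. By \eqref{eq:EB} and the Cauchy--Schwarz inequality, $\E_\nu\|Z-Y_k\|\le\bar\kappa\,\nu(\calG^c)^{1/2}\|G_k\|_\nu$. On $\calG^c$ the map $Z$ is the pointwise maximizer, so this set contributes at most zero to $L(\theta_{k+1},\hat T)-L(\theta_{k+1},Z)$. With
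\[
\Gamma_k(x):=h(\theta_{k+1},\hat T(x);x)-h(\theta_{k+1},Y_k(x);x),
\]
we obtain for $k\in\tilde I$
\begin{equation}\label{eq:split}
\tfrac72\|\theta_{k+1}-\hat\theta\|^2\le\E_\nu[\mathbf 1_\calG\Gamma_k]
+\tfrac3{14}\Big(\delta_k^2+N\big(1+\calE/\eps^2\big)\|G_k\|_\nu^2+256\rho^2\Big).
\end{equation}

\vspace{2pt}
$\bullet$ Good particles:
Fix $x\in\calG$ and omit it from the notation. Put $D_k=\hat T-Y_k$ and $a_k=\|W_k\|+\|G_k\|$. For $k\in\tilde I$, apply Lemma \ref{lem:concave} at $v=Y_k$. With $w=\hat T$, and using $\bar\mu\ge N^{-2}$, it gives
\begin{equation}\label{eq:Gamma}
\Gamma_k\le G_k\cdot D_k-\frac{\|D_k\|^2}{4N^2}+\frac{a_k^2}{32}.
\end{equation}
With $w=T_k$, it shows that $x$ passes the test. Therefore
\[
\tfrac14G_k=W_{k+1}-W_k+\tfrac1NW_k,\qquad
D_k-D_{k+1}=\tfrac14G_k+(1-\tfrac1N)W_{k+1}.
\]
In particular, $\|W_{k+1}\|\le a_k$ and $\|D_k-D_{k+1}\|\le a_k$.

Let $\psi_k:=(1-\dist(k,I_j)/N)_+$. This weight equals $1$ on $I_j$, is $1/N$-Lipschitz, and vanishes at both ends of $\tilde I$ and outside it. All sums below are over $\tilde I$. Summation by parts gives
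\[
\tfrac14\sum\psi_k^2\,G_k\cdot D_k=\sum W_{k+1}\cdot(\psi_k^2D_k-\psi_{k+1}^2D_{k+1})+\tfrac1N\sum\psi_k^2\,W_k\cdot D_k ,
\]
and we have the identity
\[
\psi_k^2D_k-\psi_{k+1}^2D_{k+1}=(\psi_k-\psi_{k+1})(\psi_kD_k+\psi_{k+1}D_{k+1})+\psi_k\psi_{k+1}(D_k-D_{k+1}).
\]
Put $\mathsf a^2=\sum a_k^2$ and $\mathsf D^2=N^{-2}\sum\psi_k^2\|D_k\|^2$. The Cauchy--Schwarz inequality yields $\frac14\sum\psi_k^2G_k\cdot D_k\le\mathsf a^2+3\mathsf a\mathsf D$. By \eqref{eq:Gamma},
\[
\sum\psi_k^2\Gamma_k\le5\mathsf a^2+12\mathsf a\mathsf D-\tfrac14\mathsf D^2\le149\,\mathsf a^2 .
\]
Since $\E_\nu\mathsf a^2\le2N\calE$, we conclude that $\sum\psi_k^2\,\E_\nu[\mathbf 1_\calG\Gamma_k]\le298N\calE$.

\vspace{2pt}
$\bullet$ Conclusion:
Multiply \eqref{eq:split} by $\psi_k^2$, sum over the $3N$ indices of $\tilde I$, and divide by $7N/2$. This gives
\[
\frac1N\sum_{k\in I_j}\|\theta_{k+1}-\hat\theta\|^2\le86\calE+\frac{\calE^2}{\eps^2}+48\rho^2 .
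\]
Taking square roots and using $e_k\le\|\theta_{k+1}-\hat\theta\|+\frac{16}7\rho$ proves ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $l=1$, so that $\rho=c\eps$.

\vspace{2pt}
$\bullet$ Fixed anchor:
If $s_k=0$, Lemma \ref{lem:descent} gives $0\le H_{k+1}\le H_k-\calE_k/40$ and $H_{k+1}\le8\kappa\calE_k$. Hence
\begin{equation}\label{eq:frozen}
\calE_k\le40H_k,\qquad H_{k+1}\le\big(1+\tfrac1{320\kappa}\big)^{-1}H_k\le e^{-1/(321\kappa)}H_k .
\end{equation}
So $K_0$ such iterations multiply $H_k$ by at most $(2\kappa)^{-3}$.

\vspace{2pt}
$\bullet$ First stage:
The function $\phi$ is $2\kappa$-smooth, so $\|\partial\phi(\theta_0)\|^2\le4\kappa(\phi(\theta_0)-\inf\phi)$. By \eqref{eq:QG}, $\|T_0-T^*(\theta_0)\|_\nu^2\le2\kappa(\phi(\theta_0)-L(\theta_0,T_0))$. Then \eqref{eq:L1} gives $\|u_0\|^2\le8\kappa\Delta$. As $\Phi(z_0)\le\phi(\theta_0)$, we get $H_0\le3\kappa\Delta$, and so $H_{K_0}\le\Delta$. Since $V_k\ge\Phi(z_k)\ge\inf\phi$, we have
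\begin{equation}\label{eq:budget}
V_{K_0}-V_k\le2\Delta\qquad\text{for all }k.
\end{equation}

\vspace{2pt}
$\bullet$ Length of the second stage:
Suppose that the stopping test has failed up to and including block $3m$. Consider the auxiliary run that agrees with the algorithm through $I_{3m}$ and has $s_k=0$ afterwards. Both lemmas and \eqref{eq:budget} apply to it. For $1\le j\le3m$, Lemma \ref{lem:track} gives
\[
\sum_{k\in I_j}(16s_ke_k+56s_k^2)\le160\rho\,\tilde\calE_j^{1/2}+16c\,\tilde\calE_j+216\rho^2\le\frac{\tilde\calE_j}{240}+4\cdot10^6\rho^2 .
\]
Sum Lemma \ref{lem:descent} i) over $I_0\cup\dots\cup I_{3m+1}$. Each $\calE_k$ occurs in at most three of the $\tilde\calE_j$, and $\frac1{40}-\frac3{240}=\frac1{80}$. The failed tests after blocks $3,6,\dots,3m$ then give
\[
2\Delta\ge\frac1{80}\sum_{j=1}^{3m}\sigma_j-12\cdot10^6m\rho^2
\ge m\rho\eps\Big(\frac1{8000}-12\cdot10^6c\Big)\ge10^{-4}c\,m\eps^2 .
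\]
The second stage therefore ends after $J=O(1+\Delta/\eps^2)$ blocks. The total number of iterations is $2K_0+1+(J+1)N$. Since $N\le2\kappa$, this is the stated bound.

\vspace{2pt}
$\bullet$ The final anchor:
The successful test gives $\tilde\calE_{J-1}\le c\eps^2/100$. It also shows that the mean of $b_k$ over $I_{J-1}$ is at most $\eps/100$. By Lemma \ref{lem:track} ii), the same bound holds for the mean of $e_k$. So $\|z_k-\hat\theta(z_k)\|\le b_k+e_k\le\eps/50$ for some $k\in I_{J-1}$. The final anchor $z$ is within $2\rho$ of $z_k$, and thus
\[
\|z-\hat\theta(z)\|\le\eps/50+\tfrac{30}7\rho\le\eps/40 .
\]

\vspace{2pt}
$\bullet$ The output:
At the first index $k_1$ of the third stage, Lemma \ref{lem:descent} ii) gives
\[
H_{k_1}\le8\kappa\tilde\calE_{J-1}+52\rho^2\le c\kappa\eps^2.
\]
By \eqref{eq:frozen}, at $K=k_1+K_0$ we have $\calE_K\le5c\eps^2/\kappa^2\le(\eps/(100\kappa))^2$. With Lemma \ref{lem:track} i), each of $\delta_K$, $e_K$ and $\kappa\|G_K\|_\nu$ is at most $\eps/100$. Since $\|\partial_\theta L(\theta_K,Y_K)\|=8b_K\le8(e_K+\eps/40)$, we get
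\[
\|\partial_\theta L(\theta_{K+1},Y_K)\|+\kappa\|G_K\|_\nu\le\delta_K+8(e_K+\eps/40)+\kappa\|G_K\|_\nu\le\tfrac3{10}\eps .
\]
This proves \eqref{eq:cert}, and hence ii). Claim i) follows from Lemma \ref{lem:support} ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weak}]
In both cases we fix $\theta$ and verify Assumption \ref{as:PL}.

i) The function $x\mapsto\sup_v\{x\cdot v-\frac12\|v\|^2+\gamma\ell(\theta,v)\}$ is convex and finite $P$-a.e. Every maximizer of $h(\theta,\cdot\,;x)$ is a subgradient of it at $x$. A proper convex function is differentiable at Lebesgue-a.e.\ point of its domain. Since $P$ has a density, the maximizer is unique $P$-a.e.

ii) Fix $v\in\mathbb Q^d$. Replacing $T^*(\theta)$ by $v$ on the set where this increases $h$ shows that this set is null. By continuity in $v$, the point $T^*(\theta)(x)$ maximizes $h(\theta,\cdot\,;x)$ for a.e.\ $x$, so $\partial_TL(\theta,T^*(\theta))=0$. Next replace $T^*(\theta)$ by $v$ on the set where \eqref{eq:EB} fails at $v$. The assumed error bound shows that this set is null too. Thus, for a.e.\ $x$, \eqref{eq:EB} holds for all $v$, and the maximizer is unique. Smoothness gives
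\[
h^*-h\le\frac l2\|v-v^*\|^2\le\frac l{2\bar\mu^2}\|\nabla_vh\|^2,
\]
which is \eqref{eq:PL} with $\kappa=\bar\kappa^2$. By Lemma \ref{lem:density}, $N=\lceil\sqrt{\bar\kappa}\,\rceil$ satisfies \eqref{eq:N} for small $\eps$.
\end{proof}

\subsection{Proofs in Section \ref{sec:lower}}

Here $l_0\le l\le\frac32l_0$. Since $\kappa\ge C_0$, we may assume $\mu\le l_0/2$. The hypothesis on $p$ and $d$ provides the dimensions required by Lemma \ref{lem:chain}.

\begin{proof}[Proof of Theorem \ref{thm:lower} i)]
For $0<a\le1$ and $y\in\R^{m+1}$, let
\[
f_a(y)=\frac{\sqrt a}2(y_1-1)^2+\frac12\sum_{i=1}^m(y_{i+1}-y_i)^2+a\sum_{i=1}^m\Upsilon(y_i),\qquad
\Upsilon(u)=120\int_1^u\frac{t^2(t-1)}{1+t^2}\,dt .
\]
By \cite[Lemmas 2 and 3]{carmon2021}, we have $\Upsilon\ge0$, $\Upsilon(0)\le10$, and
\begin{equation}\label{eq:carmon}
\|\nabla f_a(y)\|>a^{3/4}/4\qquad\text{whenever }y_m=y_{m+1}=0 .
\end{equation}
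Differentiation gives $\Upsilon'(0)=0$ and $|\Upsilon''|\le360$. Write the quadratic part of $f_a$ as $\frac12\|Ay-b\|^2$, where $(Ay-b)_1=a^{1/4}(y_1-1)$ and $(Ay-b)_{i+1}=y_{i+1}-y_i$. Then $\|A\|\le2$.

Translate $\R^d$ so that $\nu$ has mean zero. Put $\beta=l_0/8$, $a=\mu/(24l_0)$, $s=4\mu\eps/(\beta^2a^{3/4})$ and $\Lambda=\beta^2/\mu$. Define
\begin{gather*}
f(y,w)=\beta\,w\cdot(Ay-sb)+\Lambda s^2a\sum_{i=1}^m\Upsilon(y_i/s),\\
\ell(\theta,v)=\tfrac12(1/\gamma-\mu)\|v\|^2+f(U^\top\theta,V^\top v).
\end{gather*}
The smoothness constant of $\ell$ is at most $l_0/2+2\beta+360\Lambda a\le l_0$. The function $h$ is $\mu$-strongly concave in $v$, so Assumption \ref{as:PL} holds. Maximizing over $v$ and averaging gives
\[
\phi(\theta)=\text{const}+\Lambda s^2f_a(U^\top\theta/s).
\]
For $\theta_0=0$ and $T_0(x)=x/(\gamma\mu)$, the inner gap is $\Lambda s^2\sqrt a/2$. The gap \eqref{eq:Delta} is thus at most
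\[
\Lambda s^2(\sqrt a+10am)=O\big((1+m/\sqrt\kappa)\,\eps^2/l\big).
\]
This is at most $\Delta$ for some $m\asymp\sqrt\kappa\,l\Delta/\eps^2$.

The function $f$ is a chain with groups $\{y_k,w_k\}$. If $K<m$, Lemma \ref{lem:chain} and \eqref{eq:carmon} give $U,V$ for which the output has $\|\partial\phi(\theta)\|>\Lambda sa^{3/4}/4=\eps$.

Finally, $f$ is affine in $w$. On this family of losses, a population query at $(\theta,T)$ is therefore determined by $\ell$ and $\nabla\ell$ at the single point $(\theta,\E_\nu T)$. So the bound holds for population queries as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower} ii)]
We construct a chain whose inner problem stays PL under small linear perturbations, and then rescale it.

\vspace{2pt}
$\bullet$ Construction:
Fix a smooth nondecreasing $q$ with $q=0$ on $(-\infty,\frac14]$ and $q=1$ on $[\frac12,\infty)$. Fix a smooth $\pi\ge0$ such that $\pi'$ is nonnegative and compactly supported, $\pi'=1$ on $[0,1]$, and $\pi''\le\frac12$. Let $\bar\pi=\sup\pi$. Put $\Pi(b,w)=b^2\pi(w/b)$ for $b>0$ and $\Pi(b,w)=0$ for $b\le0$. The function
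\[
\chi(b,w)=-\tfrac12w^2+\Pi(b,w)-(\pi(1)-\tfrac12)\,b_+^2
\]
is $\frac12$-strongly concave in $w$, with maximum $0$ at $w=b_+$.

Let $m$ be even. For $\tau,\tau'\in\R$ and $y\in\R^m$, write $w=\sqrt m\,y$ and $b_j=8\tau-j/m$. Define
\begin{gather*}
X(\tau,y)=\frac1m\sum_{j=1}^m\chi(b_j,w_j),\\
Z(\tau,\tau',y)=\frac1m\sum_{j=2}^m\Big(1-q\Big(\frac{w_{j-1}}{b_{j-1}}\Big)\Big)\Pi(b_j,w_j)
+q(\tau)\big(\bar\pi-\pi(\tau')\big)\frac2m\sum_{j>m/2}\big(1-q(w_j)\big).
\end{gather*}
In the first sum of $Z$, terms with $b_j\le0$ are zero. Note that $Z\ge0$. For $t\in\R^M$ and $y=(y^1,\dots,y^M)\in\R^{Mm}$, with $t_0:=1$, let
\begin{gather*}
\phi_0(t)=\tfrac12\|t\|^2-\sum_{i=1}^Mq(t_{i-1})\pi(t_i),\\
f(t,y)=\phi_0(t)+\sum_{i=1}^M\big[X(t_{i-1},y^i)-Z(t_{i-1},t_i,y^i)\big].
\end{gather*}

\vspace{2pt}
$\bullet$ Smoothness:
On $\{b>0\}$ and for $k\le2$, the derivatives of order $k$ of $\Pi$ are $O(b^{2-k})$. Those of $(b,w')\mapsto q(w'/(b+1/m))$ are $O(b^{-k})$. Both facts use the compact support of $\pi'$ and $q'$. So $\Pi$ and the product of the two functions have bounded Hessians there, and their values and gradients tend to zero as $b\downarrow0$. Hence $X$ and $Z$ are averages over $j$ of $O(1)$-smooth functions of $(\tau,\tau',w_{j-1},w_j)$. Since $w=\sqrt m\,y$, they are $O(1)$-smooth in $(\tau,\tau',y)$. Each $t_i$ occurs in at most two blocks, so $f$ is $C_1$-smooth for an absolute constant $C_1\ge1$.

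\vspace{2pt}
$\bullet$ Chain property:
With $q_1=1$ and $q_j=q(w_{j-1}/b_{j-1})$, we have
\begin{equation}\label{eq:dw}
m\,\partial_{w_j}(X-Z)=-w_j+q_j\,\partial_w\Pi(b_j,w_j)+n_j.
\end{equation}
The middle term is zero if $b_j\le0$. The term $n_j$ collects the contributions containing $q'(w_j/b_j)$ or $q'(w_j)$. It is nonnegative and vanishes at $w_j=0$. So \eqref{eq:dw} vanishes if $w_{j-1}=w_j=0$, and also if $\tau=w_j=0$.

Suppose next that $t_i=0$ and $y^i_j=0$ for all $j>m/2$. Then the terms containing $\pi(t_i)$ cancel, and block $i+1$ does not depend on $t_i$ near $0$. Hence $\partial_{t_i}f=0$. It follows that $f$ is a chain of length $M(m/2+1)$, with the groups
\[
\{y^i_1\},\ \dots,\ \{y^i_{m/2}\},\ \{y^i_j:j>m/2\}\cup\{t_i\},\qquad i=1,\dots,M .
\]

\vspace{2pt}
$\bullet$ PL condition under perturbation:
Let $\|\xi\|\le\sigma:=1/(16C_1m^{3/2})$. Since $f$ is a sum over blocks in $y$, it suffices to study one block. Put $X_\xi=X+\xi\cdot y$ and $B=X_\xi-Z$. The function $X_\xi$ is separable and $\frac12$-strongly concave in $y$. In the coordinates $w$, its maximizer $w^*$ satisfies
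\[
|w_j^*-(b_j)_+|\le2\sqrt m\,|\xi_j|\le\frac1{4m}.
\]
Call $j$ \emph{low} if $b_j\ge1/m$ and $w_j<b_j/2$. If no index is low, then $Z=0$. Indeed, $b_j>0$ implies $b_{j-1}>1/m$ and hence $q_j=1$, while $q(\tau)>0$ implies $b_j>1$ and hence $q(w_j)=1$ for all $j$. No index is low at $w^*$, because $w_j^*\ge\frac34b_j$ when $b_j\ge1/m$. Therefore $w^*$ is the unique maximizer of $B$, and $\max B=\max X_\xi$.

Suppose that $k$ is the first low index. Then $q_j=1$ for $j\le k$, and $b_j\le b_k$ for $j>k$. The last term of $Z$ is nonzero only if $b_k>1$. Hence $Z\le2\bar\pi b_k^2$. By \eqref{eq:dw} and strong concavity,
\[
\sqrt m\,\partial_{y_k}B\ge\partial_w\chi(b_k,w_k)+\sqrt m\,\xi_k\ge\tfrac12(w_k^*-w_k)\ge b_k/8 .
\]
In all cases, then, $Z\le128\bar\pi m\|\nabla_yB\|^2$. As $Z$ is nonnegative and $O(1)$-smooth, we also have $\|\nabla_yZ\|^2=O(Z)$. Thus, for an absolute constant $C_2\ge1$,
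\begin{equation}\label{eq:blockPL}
\max B-B\le\|\nabla_yX_\xi\|^2+Z\le2\|\nabla_yB\|^2+2\|\nabla_yZ\|^2+Z\le C_2m\|\nabla_yB\|^2 .
\end{equation}

\vspace{2pt}
$\bullet$ The value function:
For $\xi\in\R^{Mm}$ with $\|\xi\|\le\sigma$, let $y_\xi(t)$ maximize $f(t,y)+\xi\cdot y$. We have shown that $\|y_\xi(t)-y_0(t)\|\le2\|\xi\|$ and $\max_yf(t,y)=\phi_0(t)$. The latter implies $\partial_tf(t,y_0(t))=\nabla\phi_0(t)$. Consequently,
\begin{equation}\label{eq:close}
\|\partial_tf(t,y_\xi(t))-\nabla\phi_0(t)\|\le2C_1\sigma\le\tfrac18 .
\end{equation}
If $t_M=0$, take the first $i\ge1$ with $t_i<\frac12$. Then $q(t_{i-1})=1$. Since $u\mapsto u-\pi'(u)$ is increasing,
\begin{equation}\label{eq:large}
\partial_{t_i}\phi_0(t)\le t_i-\pi'(t_i)\le-\tfrac12 .
\end{equation}
The perturbed maximum lies between $\phi_0+\xi\cdot y_0$ and $\phi_0+\xi\cdot y_0+\|\xi\|^2$. Moreover, $\|y_0(t)\|\le8(1+\|t\|)$ and $\phi_0(t)\ge\frac12\|t\|^2-\bar\pi M$. So this maximum is at least $-O(M)$ for all $t$, and is $O(1)$ at $t=0$. Finally, $|f(0,0)|=O(1)$, because only the first block contributes.

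\vspace{2pt}
$\bullet$ Scaling:
Center the ball containing $S$ at the origin. Put $\Lambda=l_0/(2C_1+2)$, $s=4\eps/\Lambda$ and $\tilde f=f+\frac12\|y\|^2$. Then $\tilde f$ is a chain with the same groups, and the loss
\[
\ell(\theta,v)=\tfrac12(1/\gamma-\Lambda)\|v\|^2+\Lambda s^2\tilde f(U^\top\theta/s,V^\top v/s)
\]
is $l_0$-smooth. Let $t=U^\top\theta/s$. Let $(y,y')$ and $(\xi,\xi')$ be the components of $v/s$ and $x/(4\gamma\eps)$ along the range of $V$ and its orthogonal complement. Then
\[
h(\theta,v;x)=\Lambda s^2\big[f(t,y)+\xi\cdot y-\tfrac12\|y'\|^2+\xi'\cdot y'\big]-\frac{\|x\|^2}{2\gamma}.
\]
Let $m$ be the largest even integer with $\Lambda/(2C_2m)\ge\mu$. Then $m\asymp\kappa$ and $m\le\kappa$. For small $c_0$, every $x\in S$ has $\|(\xi,\xi')\|\le\sigma$. By \eqref{eq:blockPL}, Assumption \ref{as:PL} holds.

The gap of $(\theta_0,T_0)=(0,0)$ is $O(\Lambda s^2M)=O(M\eps^2/l)$. It is at most $\Delta$ for some $M\asymp l\Delta/\eps^2$. The chain then has length of order $\kappa l\Delta/\eps^2$, which exceeds $K$ for small $c_0$. Lemma \ref{lem:chain} gives $U,V$ for which the output has $t_M=0$. By Lemma \ref{lem:support} ii), \eqref{eq:close} and \eqref{eq:large},
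\[
\|\partial\phi(\theta)\|=\Lambda s\,\big\|\E_\nu\,\partial_tf(t,y_\xi(t))\big\|\ge4\eps\big(\tfrac12-\tfrac18\big)>\eps .\qedhere
\]
\end{proof}

\end{document}
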